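# Evaluating Prophecies: Pure Simulation of First-Order Core Rust with Constant Amortized Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** RustHorn removes the heap from a Rust program by letting each mutable reference guess its final value. We ask whether the heap can be removed without guessing and without slowing the program down. The answer is yes for RustHorn's calculus COR, which is first-order and monomorphic and has no arrays or interior mutability. Every COR program, including one with nested borrows or borrows inside recursive data, is simulated on-line by a deterministic, strict, pure program with constant amortized time overhead. For stream programs the converse also holds. Among programs without integer arithmetic, amortization is necessary, and adding polymorphic recursion to COR saves a logarithmic factor on a permutation problem.

## 1 Introduction

Matsushita, Tsukada and Kobayashi [14] translate Rust programs into constrained Horn clauses (CHCs). A mutable reference becomes a pair ⟨a, a°⟩ of its current target and a *prophecy* of its final target. They note that the clauses can also be read as a stateless functional program, which guesses a° and later discards wrong guesses.

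For example, consider the following program.

```rust
fn scatter(h: &Header) {
  let mut cells = zeros(h);               // a linked list of n integers
  let rs = shuffle(h, refs(&mut cells));  // references to them, permuted
  for r in rs { *r = read(); }
  write_all(cells);
}
```

The stateless version guesses the final list before reading any input. This suffices for verification, but it says nothing about the cost of running the program without a heap. Does borrowing let us write asymptotically faster programs than pure functional programming does?

### 1.1 Challenges in Simulating Borrows

A pure program can keep the heap in a balanced tree, at a logarithmic cost per access. Pippenger [15] proved that this loss is unavoidable for unrestricted pointers in on-line symbolic computation. His hard problem is essentially `scatter`, repeated with a fixed permutation. We know of no better general bound for Rust-style borrows.

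One could instead let each reference carry its target, and return the targets by undoing the program's moves when the lifetime ends. There are three obstacles.

- A list of references is moved, or coerced to a shorter lifetime, in one step. We cannot afford to follow its elements individually.
- A recursive call can borrow its own locals and mix them with its ancestors' references. Undoing the whole history once per lifetime can take quadratic time.
- Through `&mut &mut T`, references can themselves be exchanged. Returning a target then changes where other targets must go.

### 1.2 Our Approach: Evaluate the Clauses in Lifetime Order

**Key Idea.** We keep the CHC derivation tree of the run so far, and compute a prophecy only when the program needs it. Each value is cut into *slices*, according to the lifetimes of the prophecy components above each of its nodes. A slice beneath an even number of prophecies flows forward in time, and one beneath an odd number flows backward. Each clause merely regroups slices, which takes constant time.

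The lifetimes, which the CHC translation erases, then give three facts:

- The dependencies between slices are acyclic.
- A needed slice never depends on a future step.
- Only boundedly many slices of each value matter.

So the clauses can be evaluated like a non-circular attribute grammar, in linear time and without mutation.

**Contributions.** We prove that COR has a pure simulation with constant amortized overhead (Theorem 1), and the converse for stream programs (Theorem 2). The two models therefore have the same on-line time complexity for every problem, up to constant factors.

For programs without integer arithmetic, we then prove three separations (Theorem 3). COR loses a logarithmic factor against shared mutable cells. It beats pure programs in worst-case delay. Finally, polymorphic recursion, which Rust's monomorphization rules out, recovers the logarithmic factor on the same problem.

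Section 2 fixes the models, §3 gives the simulations and §4 the separations. Section 5 covers related work and §6 concludes.

## 2 Core Language and Cost Model

### 2.1 Syntax and Type System

We use the Calculus of Ownership and Reference (COR) of [14]. Its types are

T ::= X | μX.T | P T | T + T | T × T | int | unit,  where P ::= own | mut_α | immut_α.

We identify a type with its unfolding, a regular tree. Functions are first-order, may be recursive, and may take lifetime parameters. A function without lifetime parameters is *simple*. Table 1 lists the instructions that manipulate data.

For input and output, we let `rand()` take the next integer of an input stream and call it `read()`. We add `write(*x)`, which emits an integer and changes nothing else. Reads and writes are *events*. Every step costs one unit.

All programs are well typed. We use the following properties of the typing rules [14, §2.2 and App. A.1].

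- **(T1)** Each label has a finite preordered set of lifetimes in scope. Each variable has a pointer type and is either *active* or *frozen until* some α. All lifetimes mentioned are in scope, and operands are active.
- **(T2)** `y = mutbor_α x` freezes x until α. Only `now α` makes x active again.
- **(T3)** `intro α` creates a local lifetime below the parameters, and `α ≤ β` orders two locals. `now α` removes a local α from scope. No other β ≤ α may be in scope then, since the resulting relation must be a preorder on the remaining lifetimes. A function ends its locals before returning, and a call checks the callee's lifetime constraints.
- **(T4)** In a copied type, and in the type of a dropped own or immut pointer, every mut lies beneath an immut.
- **(T5)** If `x as U` coerces T to U, the two trees differ only in lifetimes. Each lifetime of U is ≤ the corresponding one of T. Strictly beneath a mut, corresponding lifetimes are equivalent.

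Property (T5) follows by the usual induction on subtyping derivations (cf. [1]). The relation it describes is a preorder and is closed under the rules for type constructors, because mut is invariant in its target. It is also closed under limits of trees, so the rules for μ follow by taking finite unfoldings.

### 2.2 Runs and Their Clauses

Values are built from constants, pairs, injections, boxes ⟨v⟩ (for own and immut) and reference pairs ⟨v, v′⟩ (for mut). In the *abstract operational semantics* of [14], an unresolved prophecy is a variable, which a later step may instantiate throughout the configuration. We rely on the following result.

> **Fact** [14, App. C]. For a run starting at a simple function, the heap semantics, the abstract semantics and resolution on the CHC representation correspond step for step. The run never gets stuck. In the value of an active variable, an unresolved prophecy occurs only in the second component of a reference pair.

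Adding `write` does not affect this fact.

Fix a run of n steps, not necessarily finished. Step t leads from time t to time t+1. For a variable x of the top frame at time t, let V(t,x) be its value after all later instantiations in these n steps. We regard any remaining prophecy variable as an empty tree.

A *link* is either a step (t, t+1), or a pair (t, t′) where step t is a call and t′ is the time just after its return. The second kind carries the variables that wait in the caller. The variables a link takes from its earlier time are *old*, and those it supplies at its later time are *new*. A variable at time t > 0 is new in exactly one link. A variable is old in exactly one link, unless t = n or it waits for an unfinished call.

By the Fact, V satisfies the clause of every step. Table 1 restates the clauses [14, App. B] as patterns.

**Table 1.** The clauses. Bracketed components are present for mutable references. The types follow the instruction where they matter.

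| Step | Old | New |
|---|---|---|
| `y = mutbor_α x` | x = ⟨u[, u′]⟩ | y = ⟨u, v⟩, x = ⟨v[, u′]⟩ |
| `drop x`, own or immut | x = u | |
| `drop x`, mut | x = ⟨u, u⟩ | |
| `immut x` | x = ⟨u, u⟩ | x = ⟨u⟩ † |
| `swap(*x,*y)` | x = ⟨u, u′⟩, y = ⟨v[, v′]⟩ | x = ⟨v, u′⟩, y = ⟨u[, v′]⟩ |
| `*y = x` | x = u | y = ⟨u⟩ |
| `y = *x`, own P T to P T | x = ⟨u⟩ | y = u |
| `y = *x`, immut_α P T to immut_α T | x = ⟨⟨u[, u′]⟩⟩ | y = ⟨u⟩ † |
| `y = *x`, mut_α own T to mut_α T | x = ⟨⟨u⟩, ⟨u′⟩⟩ | y = ⟨u, u′⟩ |
| `y = *x`, mut_α immut_β T to immut_α T | x = ⟨u, u⟩ | y = u † |
| `y = *x`, mut_α mut_β T to mut_α T | x = ⟨⟨u, v⟩, ⟨u′, v⟩⟩ | y = ⟨u, u′⟩ |
| `*y = copy *x` | x = ⟨u[, u′]⟩ | x = ⟨u[, u′]⟩, y = ⟨u⟩ † |
| `*y = inj_i *x` | x = ⟨u⟩ | y = ⟨injᵢ u⟩ |
| `match *x`, branch i | x = ⟨injᵢ u[, injᵢ u′]⟩ | yᵢ = ⟨u[, u′]⟩ |
| `*y = (*x0,*x1)` | x₀ = ⟨u⟩, x₁ = ⟨v⟩ | y = ⟨(u, v)⟩ |
| `(*y0,*y1) = *x` | x = ⟨(u, v)[, (u′, v′)]⟩ | y₀ = ⟨u[, u′]⟩, y₁ = ⟨v[, v′]⟩ |
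| constant, operation or read, with result κ | | y = ⟨κ⟩ |

Every other variable has the pattern u on both sides, with its own u. This covers arguments, results, waiting variables, coercions and lifetime instructions. In the type of a variable marked †, every mut lies beneath an immut.

Each execution of `intro` creates a fresh lifetime, and calls bind parameters to existing ones. For α in scope at time t, its *end time* eₜ(α) is s + ½ if step s ends the lifetime that α denotes. It is ∞ if none of the n steps does.

**Lemma 1 (End Times).** Let α and β be in scope at time t.

1. eₜ(α) > t. If step t is a call, α does not end before the call returns.
2. If α ≤ β at time t, then eₜ(α) ≤ eₜ(β).

*Proof.* Only the activation that created a lifetime can end it, and it cannot do so while suspended. This gives (1).

For (2), use (T3). If α and β are distinct locals, the constraint stays in force until one ends, and β cannot end first. If α is local and β is a parameter, β can end only after the activation returns, and α ends before that. If α is a parameter, then so is β, and the constraint follows from the signature. The caller checked the signature's constraints, so induction on the call depth applies. ∎

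### 2.3 Pure Machines

A *pure machine* is Pippenger's pure Lisp [15] with integers as atoms. It is a finite flowchart with finitely many registers, each holding an integer or an immutable pair of values. One instruction can:

- copy a register or load a constant;
- build a pair or take a component;
- apply one of COR's integer operations;
- branch two ways on a comparison or on whether a value is a pair;
- read, write or halt.

Equivalently, it is a strict, first-order, tail-recursive functional program. A machine or COR program is *symbolic* if it uses no integer-valued operation. Constants and comparisons are allowed.

## 3 Pure Simulation of COR Programs

We first order the flow of data through the clauses (§3.1). We then group the data into attributes (§3.2), build the simulator (§3.3) and prove the converse (§3.4). We keep the fixed run of n steps. Let k be the largest number of lifetimes in scope at any label of the program.

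### 3.1 Ordering the Data Flow

**Paths.** A *path* is a word over {∗, ∘, 0, 1}. The letter ∗ selects the body of a box or the current component of a reference pair, and ∘ selects the prophecy. The letter i selects component i of a pair or the body of injᵢ. Thus a value is a finite partial map from paths to constructors. The *depth* of a path is its number of ∘'s.

The word ω_T(p) lists the lifetimes at which p enters a prophecy. It is empty whenever p has depth 0. On paths of positive depth it is defined by

- ω_{mut_α T}(∘p) = α ω_T(p),
- ω_{own T}(∗p) = ω_{mut_α T}(∗p) = ω_T(p),
- ω_{T₀+T₁}(ip) = ω_{T₀×T₁}(ip) = ω_{Tᵢ}(p),

and is undefined otherwise. In particular, we ignore prophecies beneath immutable references.

An *occurrence* is a triple (t,x,p) such that x has type T at time t and ω_T(p) is defined. Its *content* is the constructor of V(t,x) at p. If there is none, the occurrence is *absent*.

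The *defining link* of an occurrence is the link in which x is new if p has even depth, and the link in which x is old if p has odd depth. The occurrence is *lent* if x is frozen and p does not begin with ∘.

**Stamps.** Let ω_T(p) = α₁…αⱼ, and put w = (eₜ(αⱼ), …, eₜ(α₁)), in reversed order. The *stamp* of (t,x,p) is the sequence

- (w, t), if it is not lent;
- (w, eₜ(α), −t), if it is lent and x is frozen until α.

Deleting the last entry leaves the *stack*, whose top is at the right. Its length is the *height*.

We compare stamps at their first differing index, counting from 1. At an odd index the smaller entry comes first, and at an even index the larger entry comes first. Write ≺ for this order. The last entry of a stamp is its only integer entry, so no stamp is a proper prefix of another, and ≺ is a strict total order.

**Lemma 2 (Sources).** Let o = (t,x,p) be an occurrence whose defining link exists. Consider the pattern of x in that link.

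1. If p does not reach a pattern variable, the pattern determines the content of o or its absence. If o is not absent, its height is at most 1.
2. If p = qr, where q is the position of a pattern variable, then o has a *source*. This is an occurrence (t′,x′,q′r) at an end of the same link, with the same content or absence and a ≺-smaller stamp. The triple (t′,x′,q′) depends only on t, x, q and the parity of the depth of r.

In passing from the source to o, the stack is either unchanged or changed in one of three ways:

- *Release:* an entry is pushed at an odd index or popped from an even index.
- *Thaw:* an entry is popped from an odd index or pushed at an even index. This entry is smaller than all entries beneath it.
- *Coercion:* the top entry increases if its index is odd, and decreases if its index is even.

*Proof.* (1) A constructor in a pattern has depth at most 1. Those of depth 1 lie on paths beginning with ∘, so they are not lent.

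(2) A variable marked † has only occurrences of depth 0. For these, take the old position of depth 0 of the same pattern variable. Both variables are active, so the stamps are (t−1) ≺ (t).

Now disregard the marked variables. A pattern variable has a single position only when an own or immut pointer is dropped, or an immut pointer is dereferenced. That position is old. By (T4) and the definition of ω, all occurrences through it have depth 0, so the link defines none of them.

Every other pattern variable has exactly two positions. Appending the same path to both gives equal contents. By the typing rules, ω is defined for one exactly when it is defined for the other. For a link (s,s′), the two stamps are as follows, where e is the end time of the lifetime concerned.

| Case | Left stamp | Right stamp |
|---|---|---|
| move, not lent | old: (w, s) | new: (w, s′) |
| move, lent | old: (w, e, −s) | new: (w, e, −s′) |
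| coercion | old: (w, s) | new: (w′, s′) |
| release | old x at ∗p: (w, s) | old x at ∘p: (w, e, s) |
| borrow | new y at ∘p: (w, e, s′) | new x at ∗p: (w, e, −s′) |
| thaw | old: (w, s+½, −s) | new: (w, s+1) |

A move preserves the word ω, up to the binding of lifetime parameters at calls and returns. A release is a pattern variable with two old positions, and there s < e by Lemma 1. A borrow is the variable v of `mutbor`. A thaw concerns a lent occurrence whose variable becomes active.

In a coercion, all letters of ω after the first come from beneath a mut. By (T5) and Lemma 1, w′ agrees with w except that its last entry may be smaller. If w′ = w, we count the case as a move.

Let j be the length of w. In each row, the link defines the right occurrence if j is even and the left one if j is odd. We take the other as its source. The two stamps first differ in one of two ways:

- at index j+1, with the left entry smaller (move not lent, release, thaw);
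- at index j or j+2, with the left entry larger (coercion, lent move, borrow).

So left ≺ right exactly when j is even, as required.

The changes of stack can be read from the table. In a thaw, the entries of w belong to lifetimes in the type of x at time s+1. These are still in scope by (T1), so their end times exceed s+½. ∎

*Example 1.* Let `ox` and `oy` have type own mut_β int and hold references to `a` and `b`. Suppose the run contains these steps.

```
10: m = mutbor_α ox    11: swap(*m,*oy)    12: drop m    13: now α
14: x = *ox    ...store 7 through x...     20: drop x    ...   30: now β
```

The 7 must reach `b`. It travels backward through `x` and the frozen `ox`, forward through `m`, and backward again through `oy`:

(20) ≺ (30½, 20) ≺ (30½, 14) ≺ (30½, 13½, −13) ≺ (30½, 13½, −11) ≺ (30½, 13½, 12) ≺ (30½, 12) ≺ (30½, 11).

It then reaches the step that borrowed `b`, and travels forward through the frozen `b` to the stamp (31).

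### 3.2 Attributes

Following each constructor separately would be too slow, so we move them in groups.

Let 𝒯 be the finite set of subtrees of the types that occur at the program's labels. Write p ∼ p′ if both paths have depth 0, or if they have the same positive depth, the same first letter, and the same ω_T (possibly undefined) for every T ∈ 𝒯.

There are finitely many classes of each depth. Let c₀ be the only class of depth 0. By the recursive definition of ω, p ∼ p′ implies ap ∼ ap′ for every letter a. Hence a path q and a class d determine a class q·d.

An *attribute* is a triple (t,x,c) such that (t,x,p) is an occurrence for p ∈ c. These occurrences all have the same stamp and the same defining link. The attribute's *slice* is V(t,x) restricted to c.

Attribute A *depends on* B if some occurrence of A has its source in B. An attribute is *needed at time m* if it is reached by zero or more dependencies from some (m,x,c₀) with x active. By Lemma 2, dependencies are acyclic.

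**Lemma 3 (Causality).** If (t,x,c) is needed at time m, then either t = 0 and c = c₀, or its defining link exists and both ends of that link are at most m.

*Proof.* The stamp is ⪯ (m), so its first entry is at most m. If the stack is empty, then c = c₀ and t ≤ m, and the claim follows.

Otherwise the first entry is eₜ(α) for some α in scope, so t < eₜ(α) < m. Here t > 0, since no lifetime is in scope at time 0. For even depth, the defining link ends at t. For odd depth, step t is taken before time m. If it is a call, it returns before α ends, by Lemma 1. ∎

Recursive types allow paths of unbounded depth. The next lemma shows that the deep ones can be ignored.

**Lemma 4 (Bounded Depth).** A needed attribute with a non-empty slice has height, and hence depth, at most k.

*Proof.* Let A be such an attribute. Take one of its non-absent occurrences and follow sources. All attributes visited are needed, so Lemma 3 applies to them. Stamps decrease, and there are only finitely many non-absent occurrences. We therefore stop at time 0 or at a constructor of a pattern.

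This gives a chain of attributes, each depending on the one before, which starts at height at most 1 and reaches A. Since A is needed, the chain continues to an attribute of height 0.

Let (h₁, …, hₗ) be the stack of A, and let 2 ≤ i ≤ l. Take the maximal segment of the chain around A on which the height is at least i. It contains neither end of the chain. Along it, entry i−1 is constant and entry i changes only by coercions.

- If i is odd, the segment is left by a pop from an odd index, which is a thaw. There entry i is smaller than entry i−1. Since A, entry i has not decreased.
- If i is even, the segment is entered by a push at an even index, which is again a thaw. From there to A, entry i has not increased.

In both cases hᵢ < hᵢ₋₁. So the entries of the stack are distinct end times of lifetimes that are in scope at one time, and l ≤ k. ∎

**Codes.** Write v/a for the subtree of v at the letter a, which may be empty. A *code* for v restricted to c is defined inductively as one of the following:

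- the atom 0, provided the restriction is empty;
- a tuple with one code for v/a restricted to d, for each pair (a,d) with a·d = c. If c = c₀, the tuple also holds the root constructor of v.

The length of the tuple depends only on c, and is finite because d is no deeper than c. For a value without references, the c₀-code is an ordinary tree encoding. We use it for the arguments and results of simple functions.

**Lemma 5 (Local Rules).** Let A be an attribute of depth at most k whose defining link exists. Given the patterns of that link, a code for A can be computed in O(1) pure steps from codes of the O(1) attributes on which A depends.

*Proof.* Let A = (t,x,c). Consider each position q of a variable in the pattern of x, and each class d with q·d = c. By Lemma 2, the sources of the occurrences (t,x,qr), for r ∈ d, all lie in one attribute (t′,x′,q′·d). Project its code along q′, treating every component of 0 as 0. This yields a code for the pattern variable restricted to d.

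Now assemble these codes along the constructors of the pattern, putting 0 for missing children. Subcodes are shared and never traversed. Apart from an integer κ, the program determines finitely many patterns, and there are finitely many classes of depth at most k+1. So the rules form a finite table of straight-line code. ∎

### 3.3 The Simulation Theorem

**Theorem 1 (Pure Simulation).** Let f be a simple function of a COR program Π. There are a pure machine M and a constant C, depending only on Π and f, with the following properties for all arguments and input streams.

1. M performs exactly the events of f, in the same order.
2. It simulates the first n steps of f within C(n+1) steps. If f then returns, M halts with the result within the same bound.
3. If Π is symbolic, so is M.

*Proof.* **The history tree.** M keeps a tree with one node for each time reached so far. The parent of t+1 is t, unless step t is a return, in which case the parent is the matching call node. A call node thus has the callee's entry as its first child and its own continuation as its second. This is the shape of the CHC derivation.

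Each node has a record of bounded size. The record holds the program label, the patterns of the incident links found so far, and a memo slot for each attribute of depth at most k. The root's slots initially hold the arguments.

M stores the tree as a zipper [8], consisting of a focused subtree and the list of its surrounding contexts. Moving the focus along an edge, replacing the focused record and adding a leaf each take O(1) pure steps.

Every link other than a return step is an edge of the tree. The ends of a return step are joined by a path through the callee activation's own nodes and the call node. M can follow this path in either direction by local decisions, taking the second child at each intermediate call on the way down. Each node belongs to one activation. Hence the lengths of all links sum to O(n).

**Evaluation.** M evaluates an attribute at the focus as follows.

1. If its depth exceeds k, return 0.
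2. If its slot is filled, return the stored code.
3. Otherwise, for each attribute on which it depends, walk there, evaluate it recursively and walk back. Apply Lemma 5, store the code and return it.

The recursion stack is an ordinary list.

To simulate step m, M evaluates (m,x,c₀) for each operand whose tag or integer the step inspects. These operands are active. By the Fact, the constructor inspected is already resolved, so it agrees with V(m,x). M performs the operation or event, adds node m+1 and records the new links. At the final return, it evaluates the c₀-attribute of the result.

**Correctness.** Fix n, and suppose the first m ≤ n steps have been simulated correctly. Every attribute evaluated at time m is needed at time m. By Lemma 3, it is an argument or its defining link is already in the tree. By Lemma 4, case 1 returns a valid code.

Stamps decrease along recursive calls, and only finitely many attributes have depth at most k. So evaluation terminates, and by induction and Lemma 5 every stored code is valid. Thus step m is simulated correctly too. End times occur only in this analysis, and M never computes them.

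**Cost.** There are O(n+1) attributes of depth at most k. Case 3 runs at most once for each, because dependencies are acyclic and results are stored. Each such run does O(1) work and crosses its defining link O(1) times. Each link defines O(1) of these attributes. So every link is crossed O(1) times in total, including the walk that creates it. The total cost is O(n+1).

Finally, M does arithmetic only when Π does. ∎

### 3.4 The Converse

Pure machines share data freely, whereas COR has no reference counting. Immutable borrows from a growing call stack make up for this. A *stream program* is one that takes no arguments and communicates only through events.

**Theorem 2 (Converse).** Every pure stream program is simulated by a COR program with O(1) steps per instruction, followed by linear-time unwinding if it halts. Symbolic programs remain symbolic.

*Proof.* Let N_α = μX. int + (immut_α X × immut_α X). For each flowchart instruction, define a function with a lifetime parameter α. It takes the registers as arguments of type immut_α N_α and returns own unit. It performs the instruction and calls the function for the next one. Tests, writes, projections and register copies need only copying and destructuring of immutable references.

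An instruction that creates an integer or a pair builds o : own N_α. It introduces a local β, which lies below α, and borrows o immutably for β. It coerces this reference and all registers to immut_β N_β by covariance, and makes the next call at β. After that call returns, it ends β and drops o.

The main function creates the initial registers in the same way, using two locals β ≤ α. No call returns until the machine halts. ∎

The *on-line time* T(N) of a stream program is the largest number of steps, over valid inputs, up to its N-th event.

**Corollary 1.** An on-line problem is solvable in time O(T(N)) in COR if and only if it is solvable in time O(T(N)) on a pure machine. The same holds with both models restricted to symbolic programs.

### 3.5 Discussions

**Space.** M retains the history, so Theorem 1 bounds its space only by its time. The constant C grows with the number of path classes and can be large.

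**Scope.** We claim nothing for arrays, interior mutability, closures, trait objects or unsafe code. Also, by (T1), COR cannot end a lifetime that occurs in the type of its own lender. Rust can do so when the lender is never used again, as with `&'a mut &'a mut T`. Lemma 4 uses (T1), so that pattern is outside the theorem.

## 4 Separations

### 4.1 A Permutation Problem

We use a variant of Pippenger's problem [15]. Let n ≥ 2 and ℓ = ⌈log₂ n⌉. A *header* consists of n ones, then 2nℓ *moves*, then a zero. A move is an integer from 2 to 7, and transfers the top item from one of three stacks to another.

Push the items 1, …, n onto the first stack and perform the moves. The header is valid if all moves are legal and all items finish on the first stack. Let π(1), …, π(n) be their order from the top. Every permutation arises in this way, because one stable pass of binary radix sort takes 2n moves.

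In a *round*, the program reads z_{π(1)}, …, z_{π(n)} and then writes z₁, …, zₙ. The problem **Once** consists of a header and one round. The problem **Perm** consists of a header and an endless sequence of rounds.

The following counting argument is Pippenger's. We include it because our problem differs slightly from his.

**Lemma 6.** Suppose a symbolic pure machine performs the first R rounds correctly on all valid inputs. If n is large enough, depending only on the machine, then on some input these rounds take at least (R/4) log₂ n! steps.

*Proof.* Choose one header for each π. Use the same data for all of them, consisting of distinct integers that differ from the machine's constants and the header symbols. The *trace* of a round is the sequence of instructions from its first read to its last write.

Values that exist before a round never contain an integer of that round. Execute the trace symbolically, marking those values and their components as old. Each write must emit an integer read in this round, and the symbolic execution tells which one. So the trace determines π.

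A machine with Q instructions has fewer than Q·2ˢ traces of length at most s. For s = ½ log₂ n! and large n, this is at most n!/2. Each round therefore takes at least s/2 steps on average over π. Sum over the rounds and choose a π that attains at least the average. ∎

### 4.2 Ownership, Delay and Polymorphic Recursion

*Polymorphic COR* extends COR with type parameters, each occurring only directly beneath own. Any call, including a recursive one, may instantiate them. The operational semantics is unchanged. Since values of parameter type are boxed, every step still moves a bounded number of memory cells.

**Theorem 3 (Separations).** Among symbolic programs, the following hold.

1. The optimal on-line time for Perm in COR is Θ(N log N). With shared mutable cells it is O(N).
2. COR solves Once with O(1) steps between consecutive events. Every pure machine for Once has, on some input, a gap of Ω(log n) steps.
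3. Polymorphic COR solves Perm in on-line time O(N).

*Proof.* (2) The COR program borrows an empty list for α and keeps a reference to its tail. For each one in the header, it appends a cell through this reference. It splits the reference, pushes the part for the new integer onto the first stack, and keeps the part for the new tail. It performs each move as it reads it.

In the round, it repeatedly pops a reference, reads an integer into it and drops it. It then discards the three empty stacks, ends α and writes the list. Each event needs O(1) steps.

For the lower bound, apply Lemma 6 with R = 1. The round takes Ω(n log n) steps and has only 2n events.

(3) For readability we use Rust syntax, with unary naturals.

```rust
enum List<T> { Nil, Cons(Box<T>, Box<List<T>>) }

fn go<T>(d: &Nat, h: &Header, xs: List<T>) -> List<T> {
  match d {
    Zero => shuffle(h, xs),
    Succ(d1) => {
      let mut cells = zeros(h);                       // intro 'a
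      let ys = go(d1, h, zip(refs(&mut cells), xs));
      let rest = fill(ys);                            // now 'a
      write_all(cells);
      rest
    }
  }
}
```

Here `xs` is a stack of n items, and `shuffle` replays the header's moves on it in O(nℓ) steps. The other helpers take O(n) steps each:

- `zeros` builds n cells, and `write_all` writes and frees them.
- `refs` pushes references to cells 1, …, n onto a stack.
- `zip` pairs two stacks in order.
- `fill` goes down a stack of pairs, reads an integer into each reference, and returns the second components in the same order.

The recursive call instantiates `T` with `(&'a mut i32, Box<T>)`. The type of `rest` does not mention `'a`, so `'a` can end where indicated.

By induction on d, `go` performs d correct rounds and returns `xs` permuted by the header. Indeed, `ys` lists the references to cells π(1), …, π(n) from the top, so `fill` and `write_all` perform one more round. The total cost is O(nℓ + dn).

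The main function stores the header and computes ℓ in unary by repeated halving. It then repeatedly calls `go` with d = ℓ on n units. Each iteration costs O(nℓ) steps, and the i-th is preceded by at least 2nℓi events, counting the header. Hence T(N) = O(N).

(1) The instance d = 1 of `go` needs only finitely many types, so it is a COR program. Repeating it gives O(N log N).

Conversely, Theorem 1 turns a symbolic COR solution into a symbolic pure one with constant overhead. By Lemma 6 with R = ℓ, the first N = Θ(n log n) events then take Ω(n log² n) = Ω(N log N) steps.

With shared mutable cells, keep the same n cells in two lists, one of them permuted, and reuse both in every round. ∎

By part 2, no simulation that preserves symbolic programs can have constant worst-case delay. By part 3 and Lemma 6, Theorem 1 fails for polymorphic COR. A single shuffle in `go` carries references of ℓ different lifetimes, hidden inside `T`, and each lifetime serves one round. In COR a step involves at most k lifetimes.

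## 5 Related Work

**Prophecies for Rust.** COR, its clauses and its abstract semantics are due to Matsushita, Tsukada and Kobayashi [14]. RustHornBelt [12] justifies the encoding for libraries with unsafe code. Lian and Wang [11] use prophecies to infer resource bounds for individual Rust programs. These works use prophecies in reasoning, whereas we bound the cost of computing them.

**Functional Translations.** The closest work is Aeneas, by Ho and Protzenko [7], whose underlying borrow semantics is justified in [6]. Its *backward functions* return final values to lenders, and the idea that those values flow backward is theirs. Its original version excludes nested borrows in signatures. Electrolysis [16] earlier treated a restricted class of references with lenses. Both aim at readable models for verification, which our simulator does not provide. We know of no constant-overhead theorem for either.

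Pure Borrow [13] gives borrowing a pure interface in Linear Haskell, implemented by actual mutation. The Borrow Calculus [5] has first-class loans and self-referential types, which our theorem does not cover.

**The Cost of Purity.** The machine model, the repeated-permutation problem and the argument of Lemma 6 come from Pippenger [15]. His argument does not apply directly to COR, because old cells can receive new data, as Theorem 3(2) shows. Theorem 1 is what transfers the bound. Bird, Jones and de Moor [2] solved his problem in linear time by lazy evaluation. Theorem 3(3) solves our variant in a strict language by borrowing and polymorphic recursion.

**Attribute Grammars.** Deransart and Małuszyński [3] related logic programs to Knuth's attribute grammars [10]. Demand-driven evaluation with memoization [9], also on zippers [4], is known. Our contribution is the decomposition of prophecy values into attributes, and the proof from lifetimes that these are acyclic, causal and bounded in number.

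## 6 Conclusion

The prophecies of COR can be computed deterministically, without mutation, at constant amortized cost per step. For on-line problems, this first-order monomorphic core of Rust therefore has exactly the asymptotic time complexity of strict pure programming. Among symbolic programs, borrowing improves worst-case delay, and together with polymorphic recursion it improves total time. We leave open whether the simulation can also preserve space, and whether it extends to trait objects.
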